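\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A Doubly Exponential Accuracy Threshold for Markov Chain Approximations of the Time-Inconsistent Logarithmic Investor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Kushner--Dupuis convergence theorem for locally consistent Markov chains does not extend to non-constant discounting. It fails in Merton's finite horizon problem with logarithmic utility and bequest, for every positive $C^1$ discount rate with negative derivative. Binomial approximations with suitable date-dependent control grids, and an arbitrarily small analytic error in the bequest, have a unique Markov equilibrium which converges to wrong consumption and portfolio rules. We determine the worst-case accuracy needed to exclude this. With $N$ periods, $2^{N+1}\log_2N$ binary digits in the controls and the bequest are enough, whereas $2^{\beta N}$ digits are not, for any $\beta<1$. The threshold is the same for every finitely supported shock. With Gaussian shocks, $O(\log N)$ digits suffice.
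\end{abstract}

\section{Introduction}

An investor whose discount rate falls with the delay disagrees with her later selves about how much to save. Following Strotz (1956) and Pollak (1968), she is called sophisticated if she plays an equilibrium of the game among these selves, the $t$-agents. With finitely many periods, equilibria are found by backward induction. In continuous time closed forms are rare, so one would like to know when backward induction in a discretized model gives the right answer.

For a constant discount rate, the standard criterion is that of Kushner and Dupuis (2001). The approximating Markov chain only has to be locally consistent: its jumps must become small, and their conditional mean and variance must match those of the diffusion to first order.

Mar\'{\i}n-Solano and Navas (2010) studied the model of Merton (1969, 1971) with non-constant discounting. They obtained a modified Hamilton--Jacobi--Bellman (HJB) equation as the formal limit of backward induction, and solved it explicitly for logarithmic utility. In their solution the portfolio is Merton's, whatever the discount function. Their Remark 2 raises the problem of extending the results of Kushner and Dupuis to this setting.

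Several convergence theorems have been proved since. Yong (2012) and Wei, Yong and Yu (2017) discretize the set of players but keep the diffusion. L\"u, Ma and Wang (2026) use Poisson decision times, and allow each player an optimization error of smaller order than the time step. They obtain convergence under ellipticity and regularity conditions, and show that limits may be set-valued for degenerate diffusions. Huang and Zhou (2021) and Bayraktar et al.\ (2023) treat a fixed finite state space. Nguwi and Privault (2021) prove convergence of Markov chain approximations when the number of players is held fixed. Desmettre (2026) constructs discrete equilibria converging at first order to a given smooth, uniformly elliptic equilibrium with interior controls and a strongly concave Hamiltonian. On the negative side, Bayraktar, Wang and Zhou (2024) show that binomial trees can miss the best equilibrium value of a time-inconsistent stopping problem.

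Here we show that locally consistent chains can converge to something which is not an equilibrium at all. The example is the logarithmic problem of Mar\'{\i}n-Solano and Navas, with any positive $C^1$ discount rate whose derivative is negative. Its solution is smooth and interior, its Hamiltonian is strongly concave, and the control set can be chosen to make it uniformly elliptic. We use $N$ periods and shocks with finitely many values. The mesh of the control grids and the error in the bequest are at most $\Delta_N\to0$. Suppose that
\[
\frac1N\log_2\log_2\frac1{\Delta_N}\longrightarrow\beta\in[0,1]\; .
\]
At every date $t>(1-\beta)T$, all discrete equilibria converge to the correct action. At any given date $t<(1-\beta)T$, every point of the control set is the limit of the equilibrium action for some sequence of such schemes, with date-dependent grids and a unique equilibrium. If the initial propensity to consume exceeds the short-run discount rate, a wrong consumption limit also occurs with the exact bequest and one grid for all dates, although the equilibrium is then not unique. For Gaussian shocks, an accuracy polynomial in $N$ guarantees convergence.

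The construction borrows several ideas. Phelps and Pollak (1968) observed that all selves may gain from saving more than in equilibrium. Peleg and Yaari (1973) pointed out that the way a later self breaks a tie matters to earlier ones. Krusell and Smith (2003) found many discontinuous Markov equilibria with an infinite horizon. Most importantly, Chou and Geanakoplos (1988) and Conlon (1996) showed that a tiny final reward sustains cooperation in a finitely repeated smooth game, because a small concession has a second-order cost and a first-order benefit. Rich action sets were used to encode histories by Barlo, Carmona and Sabourian (2009). Our contribution is to show that discretizing a nondegenerate diffusion can supply both the reward and the memory, and to find the accuracy at which the effect disappears.

Section 2 presents the model and its discretizations. Section 3 proves an error bound valid for all of them. Section 4 contains the matching lower bound, the example with a single grid and the Gaussian case. Section 5 concludes.

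\section{The Model}

There is a risk-free asset with rate $\mu_0$, and one risky asset with drift $\mu>\mu_0$ and volatility $\sigma>0$. The investor consumes at rate $\lambda W$ and holds a share $w$ of her wealth $W$ in the risky asset. Her action is $u=(\lambda,w)$. The state $x=\ln W$ starts at $0$ and follows
\[
dx=[g(w)-\lambda]\,ds+\sigma w\,dZ\; ,\qquad g(w)=\mu_0+(\mu-\mu_0)w-\tfrac12\sigma^2w^2\; ,
\]
where $Z$ is a Wiener process. The $t$-agent has utility
\[
E\left[\int_t^T\theta(s-t)\big(x(s)+\ln\lambda(s)\big)\,ds+a\,\theta(T-t)\,x(T)\right] ,
\]
where $a>0$ and $\theta(t)=\exp(-\int_0^tr(s)\,ds)$. Unless otherwise stated,
\begin{equation}\label{DI}
r\in C^1[0,T]\; ,\qquad r>0\; ,\qquad r'<0\; .
\end{equation}
This includes hyperbolic discount functions and mixtures of two distinct exponentials. Put
\[
A(t,s)=a\,\theta(T-t)+\int_s^T\theta(v-t)\,dv\; ,\qquad t\le s\; .
\]
The sophisticated solution in Mar\'{\i}n-Solano and Navas (2010, Section 4.2) is
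\[
u^S(t)=(\lambda^S(t),w^S)=\left(\frac1{A(t,t)}\, ,\ \frac{\mu-\mu_0}{\sigma^2}\right) .
\]
We write $V^S$ for the utility it gives to the $0$-agent. Actions are restricted to a rectangle $U=[\lambda_-,\lambda_+]\times[w_-,w_+]$, with $\lambda_->0$, whose interior contains $u^S([0,T])$. Distances in $U$ are measured in the maximum norm. If $w_->0$, the diffusion is uniformly elliptic.

By a {\sl rule} we mean a continuous map $\bar u:[0,T]\to U$. The drift at time $s$ enters the utility of the $t$-agent with weight $A(t,s)$. Her gain when $\bar u$ replaces $u^S$ is therefore
\[
G(t;\bar u)=\int_t^Th(t,s,\bar u(s))\,ds\; ,
\]
\begin{equation}\label{hcont}
h(t,s,u)=\theta(s-t)\ln\frac{\lambda}{\lambda^S(s)}+A(t,s)\left[\lambda^S(s)-\lambda-\tfrac12\sigma^2(w-w^S)^2\right] .
\end{equation}
Under any rule her utility is $A(t,t)x$ plus a function of $t$, so the maximization in the modified HJB equation returns $u^S(t)$. Hence no rule other than $u^S$ solves that equation.

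We now discretize. Let $\epsilon=T/N$, $t_k=k\epsilon$ and $\theta_k=\theta(t_k)$. A {\sl scheme} consists of independent, identically distributed shocks $\xi_0,\dots,\xi_{N-1}$ with mean $0$ and variance $1$, closed menus $U_0,\dots,U_{N-1}\subset U$, and a Borel function $f$, the error in the bequest. The state follows
\begin{equation}\label{chain}
x_{k+1}=x_k+\epsilon[g(w_k)-\lambda_k]+\sigma w_k\sqrt\epsilon\,\xi_k\; ,\qquad u_k\in U_k\; ,\quad x_0=0\; ,
\end{equation}
and agent $j$ has payoff
\[
V_j=E_j\left[\epsilon\sum_{k=j}^{N-1}\theta_{k-j}(x_k+\ln\lambda_k)+\theta_{N-j}\big(ax_N+f(x_N)\big)\right] .
\]
The scheme has {\sl accuracy} $\Delta\in(0,\frac12]$ if $|f|\le\Delta$ and every point of $U$ is within $\Delta$ of every $U_k$. This corresponds to $\log_2(1/\Delta)$ binary digits. We set
\[
d(\Delta)=\log_2\log_2(1/\Delta)\; .
\]

A scheme is {\sl finite} if the menus and the support of the shocks are finite. The binomial case is $\xi_k=\pm1$. For a finite scheme, $X_k$ denotes the finite set of states that can be reached at date $k$ under some actions. For other schemes, $X_k=\mathbb R$. A {\sl Markov Perfect Equilibrium} (MPE) is a family of Borel maps $u_k:X_k\to U_k$ such that, for every $j$ and $x\in X_j$, the action $u_j(x)$ maximizes $V_j$ when the later agents use their maps.

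For a fixed finitely supported shock, schemes with accuracy $\Delta_N\to0$ are locally consistent. Indeed, if an action in $U$ is replaced by the nearest point of the menu, the increment in (\ref{chain}) is $O(\sqrt\epsilon)$ and has the correct mean and variance up to $o(\epsilon)$.

We say that a sequence of MPE {\sl converges to the rule} $\bar u$ if, along the equilibrium path, $\max_k|u_k(x_k)-\bar u(t_k)|$ is bounded by a deterministic sequence tending to $0$.

Throughout, $N$ is large. The letters $C$ and $\kappa$ denote positive constants which depend only on $r,a,T,\mu,\mu_0,\sigma,U$ and may change from line to line.

\section{Dynamic Programming in Discrete Time}

\subsection{The conflict between agents}

For $0\le j\le k\le N-1$ let
\[
A_{jk}=a\,\theta_{N-j}+\epsilon\sum_{i=k+1}^{N-1}\theta_{i-j}\; ,\qquad u_k^*=(\lambda_k^*,w^S)=(1/A_{kk},\,w^S)\; ,
\]
\[
h_{jk}(u)=\theta_{k-j}\ln\frac\lambda{\lambda^*_k}+A_{jk}\left[\lambda_k^*-\lambda-\tfrac12\sigma^2(w-w^S)^2\right] .
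\]
Since $A_{jk}=A(t_j,t_k)+O(\epsilon)$, we have $u_k^*=u^S(t_k)+O(\epsilon)$ and $h_{jk}(u)=h(t_j,t_k,u)+O(\epsilon)$, uniformly. Let $V_j^*(x)$ be the payoff of agent $j$ at state $x$ when the actions $u_k^*$ are used and $f=0$. By comparing sums with integrals, $V_0^*(0)=V^S+O(\epsilon)$.

We measure the extra saving in an action at date $k$ by $\zeta_k(u)=1-\lambda/\lambda_k^*$. With $q(z)=-\ln(1-z)-z$,
\begin{equation}\label{hB}
h_{jk}(u)=B_{jk}\,\zeta_k(u)-\theta_{k-j}\,q(\zeta_k(u))-\tfrac12A_{jk}\sigma^2(w-w^S)^2\; ,
\end{equation}
where $B_{jk}=A_{jk}/A_{kk}-\theta_{k-j}$. In particular $B_{kk}=0$. The function (\ref{hcont}) has the same form, with $B(t,s)=A(t,s)/A(s,s)-\theta(s-t)$.

\begin{proposition}\label{P1}
For any adapted actions,
\begin{equation}\label{identity}
V_j=V_j^*(x_j)+E_j\left[\epsilon\sum_{k=j}^{N-1}h_{jk}(u_k)+\theta_{N-j}f(x_N)\right] .
\end{equation}
Moreover, for $u\in U$,
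\begin{equation}\label{conflict}
B_{jk}\ge\kappa(t_k-t_j)(T-t_k)\; ,\qquad B(t,s)\ge\kappa(s-t)(T-s)\; ,
\end{equation}
\begin{equation}\label{quad}
-C|u-u_k^*|^2\le h_{jk}(u)-B_{jk}\,\zeta_k(u)\le-\kappa|u-u_k^*|^2\; ,
\end{equation}
\begin{equation}\label{lip}
|h_{jk}(u)|\le C|u-u_k^*|\; ,\qquad|h_{jk}(u)-h_{j+1,k}(u)|\le C\epsilon|u-u_k^*|\; ,
\end{equation}
the last inequality being for $j<k$.
\end{proposition}

\noindent{\bf Proof:} Substitute $E_jx_i=x_j+\epsilon\sum_{k=j}^{i-1}E_j[g(w_k)-\lambda_k]$ in $V_j$. The drift at date $k$ receives the weight $\epsilon A_{jk}$, and $g(w)-g(w^S)=-\frac12\sigma^2(w-w^S)^2$. This gives (\ref{identity}).

Next,
\[
A_{kk}B_{jk}=a(\theta_{N-j}-\theta_{k-j}\theta_{N-k})+\epsilon\sum_{i=k+1}^{N-1}(\theta_{i-j}-\theta_{k-j}\theta_{i-k})\; ,
\]
and, by (\ref{DI}),
\[
\ln\frac{\theta(s+v)}{\theta(s)\theta(v)}=\int_0^v[r(y)-r(s+y)]\,dy\ge sv\min|r'|\; .
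\]
So every term is nonnegative, and the first one gives (\ref{conflict}). The proof for $B(t,s)$ is the same.

Inequality (\ref{quad}) follows from (\ref{hB}), because $q(z)/z^2$ is bounded above and away from zero on compact subsets of $(-\infty,1)$. Finally, (\ref{lip}) follows from the definition of $h_{jk}$, since $\theta_{k-j}$ and $A_{jk}$ are bounded and change by $O(\epsilon)$ when $j$ increases by one.
\hfill$\Box$

\bigskip

By (\ref{identity}), if $\Delta_N\to0$ and a sequence of MPE converges to $\bar u$, then the equilibrium value $V_0$ tends to $V^S+G(0;\bar u)$.

\begin{remark}\label{const}
If $r$ is constant, then $B_{jk}=0$, while (\ref{identity}) and (\ref{quad}) still hold. By Bellman's principle an MPE maximizes $V_0$. Comparing it with the menu points nearest to the $u_k^*$ gives $E\,\epsilon\sum_k|u_k-u_k^*|^2\le C\Delta$ and $|V_0-V^S|\le C(\epsilon+\Delta)$. Any accuracy tending to zero is then sufficient.
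\end{remark}

\subsection{An error bound for all schemes}

Under (\ref{DI}), an error made by one agent has a first-order effect on her predecessors. The following estimate loses a square root in each period.

\begin{theorem}\label{upper}
Every MPE of a scheme with accuracy $\Delta$ satisfies, for all $k$ and $x\in X_k$,
\[
|u_k(x)-u^S(t_k)|\le C\left(\frac1N+N\Delta^{2^{-(N-k)}}\right) .
\]
If $\log_2(1/\Delta)\ge2^{N+1}\log_2N$, the errors in all actions and in $V_0$ are $O(1/N)$.
\end{theorem}

\noindent{\bf Proof:} Let $s_N=\Delta$ and $s_j=\max\{s_{j+1},\sup_x|u_j(x)-u_j^*|\}$. Whatever agent $j$ does, the terms with $k>j$ and the terminal term in (\ref{identity}) add up to at most $Cs_{j+1}$ in absolute value, by (\ref{lip}). She could choose a point within $\Delta$ of $u_j^*$. Hence (\ref{quad}) gives
\[
\kappa\epsilon|u_j(x)-u_j^*|^2\le C\epsilon\Delta^2+Cs_{j+1}\; .
\]
Since $\Delta\le s_{j+1}\le C$, there is a constant $C_1\ge1$ with $s_j^2\le C_1Ns_{j+1}$. In other words, $s_j/(C_1N)\le(s_{j+1}/(C_1N))^{1/2}$. By iteration, $s_j\le C_1N\Delta^{2^{-(N-j)}}$, which proves the first claim. Under the last hypothesis $\Delta^{2^{-N}}\le N^{-2}$, and the claim about $V_0$ follows from (\ref{identity}) and (\ref{lip}).
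\hfill$\Box$

\section{Limits of Discrete Equilibria}

\subsection{General Setting}

We first exhibit rules that every agent prefers to $u^S$. Let $0<\tau\le T$ and $\eta_0>0$, and consider any continuous $\bar u=(\lambda,w)$ with
\begin{equation}\label{better}
\lambda(s)=\big(1-\eta_0(\tau-s)_+^2\big)\lambda^S(s)\; ,\qquad\sigma|w(s)-w^S|\le\eta_0(\tau-s)_+^2\; .
\end{equation}
For small $\eta_0$ its values lie in a fixed compact subset of the interior of $U$. By (\ref{conflict}) and the continuous form of (\ref{hB}), for $t\le\tau$,
\[
G(t;\bar u)\ge\int_t^\tau\left[\kappa\eta_0(s-t)(\tau-s)^3-C\eta_0^2(\tau-s)^4\right]ds\; .
\]
Therefore, if $\eta_0$ is small enough, independently of $\tau$,
\begin{equation}\label{gain}
G(t;\bar u)\ge\kappa\eta_0(\tau-t)_+^5\; ,\qquad0\le t\le T\; .
\end{equation}
We denote by $v_\tau$ the rule (\ref{better}) with $w\equiv w^S$.

Now take a finite scheme. Let $u_k^\circ$ be a maximizer of $h_{kk}$ on $U_k$, which we call the {\sl default} at date $k$. We look for a deterministic {\sl plan} $\hat u_0,\dots,\hat u_{N-1}$ satisfying
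\begin{equation}\label{IC}
\sum_{k=j}^{N-1}\big[h_{jk}(\hat u_k)-h_{jk}(u_k^\circ)\big]>0
\end{equation}
for all $j\le N-2$. The last agent will concede just one grid step, and the concessions will grow backward in time.

Fix $\eta\in(0,1]$ and let $\Delta\le N^{-3}$. For large $N$ there are a unique integer $p\ge1$ and a unique $y\in(\frac14,\frac12]$ such that $\Delta=\eta\epsilon^2y^{2^p}$. Note that $p\le d(\Delta)$. Put $M=N-1-p$ and
\begin{equation}\label{zk}
z_k=\eta\epsilon^2y_k\; ,\qquad
y_k=\begin{cases}(M-k)^2\; ,&k<M\; ,\\ y^{2^{k-M}}\; ,&M\le k\le N-1\; .\end{cases}
\end{equation}
This sequence is decreasing, $z_{N-1}=\Delta$, and $z_k=\eta(t_M-t_k)_+^2+O(\epsilon^2)$.

\begin{proposition}\label{P2}
If $\eta_0$ is small enough, then for each $\eta\in(0,\eta_0]$ there is $N_0(\eta)$ with the following property. Let $N\ge N_0(\eta)$, $\Delta\le N^{-3}$ and $j\le N-2$. Suppose that $|u_k^\circ-u_k^*|\le\Delta$ for all $k$, that
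\[
\big|\hat u_k-\big((1-z_k)\lambda_k^*,\,w^S\big)\big|\le2\Delta\qquad\hbox{for }j\le k\le N-2\; ,
\]
and that $\hat u_{N-1}=u^\circ_{N-1}-(b,0)$ with $\frac{\lambda_-}{2\lambda_+}\Delta\le b\le\Delta$. Then (\ref{IC}) holds for this $j$.
\end{proposition}

\noindent{\bf Proof:} We first show that
\begin{equation}\label{key}
\sum_{k\ge j}y_k^2\le40\sum_{k>j}(k-j)(N-k)\,y_k\; .
\end{equation}
For $M\le k\le N-2$ we have $y_{k+1}=y_k^2\le y_k/2$. If $j\ge M$, the left side is therefore at most $2y_j^2=2y_{j+1}$. In particular $\sum_{k\ge M}y_k^2\le1$. If $j=M-1$, the left side is at most $2$ and the right side is at least $40y_M\ge10$. If $j=M-n$ with $n\ge2$, the left side is at most $1+\sum_{i=1}^ni^4\le n^5$, and the sum on the right is at least
\[
\sum_{i=1}^{n-1}(n-i)\,i^3=\frac{n^5}{20}-\frac{n^3}{12}+\frac n{30}\ge\frac{n^5}{40}\; .
\]
This proves (\ref{key}).

For $k\le N-2$,
\[
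\frac\Delta{z_k}\le\frac\Delta{z_{N-2}}=\left(\frac\Delta{\eta\epsilon^2}\right)^{1/2}\le\frac1{T\sqrt{\eta N}}\; .
\]
So, for $N\ge N_0(\eta)$ and $j\le k\le N-2$,
\[
\zeta_k(\hat u_k)-\zeta_k(u_k^\circ)\ge\kappa z_k\; ,\qquad|\hat u_k-u_k^*|\le Cz_k\; ,
\]
with constants independent of $\eta$. Both inequalities also hold for $k=N-1$, because $z_{N-1}=\Delta$ and the first difference equals $A_{N-1,N-1}b$. By (\ref{conflict}) and (\ref{quad}),
\[
h_{jk}(\hat u_k)-h_{jk}(u_k^\circ)\ge\eta\epsilon^4\left[\kappa(k-j)(N-k)\,y_k-C\eta\,y_k^2\right] .
\]
By (\ref{key}), the sum over $k\ge j$ is positive if $40C\eta_0<\kappa$.
\hfill$\Box$

\bigskip

From now on $\eta_0$ is fixed so that (\ref{gain}) and Proposition \ref{P2} hold.

\subsection{Shocks with Finitely Many Values}

Consider the rectangular grids
\begin{equation}\label{grids}
U_k=U\cap\{(l\gamma_k,\ w_-+n\gamma_k')\,:\ l,n=1,2,\dots\}\; ,\qquad\gamma_k,\gamma_k'\in[\Delta/2,\Delta]\; .
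\end{equation}
The function $h_{kk}$ is a sum of strictly concave functions of $\lambda$ and of $w$. Each coordinate of $u_k^\circ$ is thus a grid neighbor of the corresponding coordinate of $u_k^*$, and $|u_k^\circ-u_k^*|\le\Delta$. We call the grids {\sl revealing} if two different action sequences of the same length never lead to the same state, whichever shocks accompany each of them.

\begin{proposition}\label{P3}
Let the shocks have finite support, and let $\Delta$ be small.
\begin{enumerate}
\item[(i)] For almost all spacings, the grids are revealing and all defaults are unique.
\item[(ii)] There are spacings for which the grids are revealing, the defaults at dates $k\le N-2$ are unique, and $h_{N-1,N-1}$ has exactly two maximizers, $u^\circ_{N-1}$ and $u^\circ_{N-1}-(\gamma_{N-1},0)$.
\end{enumerate}
\end{proposition}

\noindent{\bf Proof:} Fix $\gamma_{N-1}$. A history $(l_k,n_k,\xi_k)_{k<N}$ leads to
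\[
x_N=\sum_k\left[\epsilon g(w_-+n_k\gamma_k')+\sigma(w_-+n_k\gamma_k')\sqrt\epsilon\,\xi_k-\epsilon l_k\gamma_k\right] ,
\]
which is a polynomial in the other spacings. The coefficient of $(\gamma_k')^2$ determines $n_k\ge1$. That of $\gamma_k'$ then determines $\xi_k$. That of $\gamma_k$ determines $l_k$ for $k\le N-2$, and the constant term finally determines $l_{N-1}$. Distinct histories thus give distinct polynomials. There are countably many of them, so they take distinct values outside a null set. Shorter sequences are covered too, since they can be prolonged by common actions and shocks.

A tie in $w$ requires $w^S$ to be the midpoint of two grid points. A tie between $l\gamma_k$ and $(l+1)\gamma_k$ occurs exactly when $\gamma_k=A_{kk}^{-1}\ln(1+1/l)$, and by strict concavity these two points are then the maximizers. Ties therefore occur for only countably many values of each spacing, which proves (i).

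The numbers $\ln(1+1/l)$ decrease to zero, and each is more than half the preceding one. Hence some $\gamma_{N-1}\in[\Delta/2,\Delta]$ produces a tie. Choosing the other spacings outside a null set gives (ii).
\hfill$\Box$

\begin{theorem}\label{lower}
Let the shocks have any finitely supported law, possibly depending on $N$. Let $0<\tau<T$, and let $\Delta_N\le N^{-3}$ satisfy
\[
\limsup_{N\to\infty}\frac{d(\Delta_N)}N<1-\frac\tau T\; .
\]
Let $\bar u$ be any rule such that $\bar u=u^S$ on $[\tau,T]$ and $G(t;\bar u)\ge0$ for all $t$. Consider the grids (\ref{grids}) with $\Delta=\Delta_N$.
\begin{enumerate}
\item[(a)] For suitable spacings and $f=0$, there is a sequence of MPE converging to $\bar u$.
\item[(b)] For the same spacings there are trigonometric polynomials $\psi_N$ such that, for $f=\delta_N\psi_N$ with any sufficiently small $\delta_N>0$, the MPE is unique and converges to $\bar u$.
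\item[(c)] For almost all spacings there is an $f$ with values in $\{0,\Delta_N^2\}$ for which the MPE is unique and converges to $\bar u$.
\end{enumerate}
\end{theorem}

In (b), the bequest $a\ln W+\delta_N\psi_N(\ln W)$ is analytic, increasing and strictly concave for small $\delta_N$.

\bigskip

\noindent{\bf Proof:} For (a) and (b) take the spacings in Proposition \ref{P3}(ii), and for (c) those in Proposition \ref{P3}(i).

\smallskip
{\sl Step 1: the plan.} Choose $\tau'\in(\tau,T)$ with $\limsup d(\Delta_N)/N<1-\tau'/T$. Fix $\omega\in(0,1)$, and use (\ref{zk}) with $\eta=\omega\eta_0$. Since $p\le d(\Delta_N)$, we have $t_M\ge\tau'$ for large $N$. Let
\[
\tilde u=(1-\omega)\bar u+\omega\,v_{t_M}\; .
\]
On $[\tau,T]$ this rule equals $((1-\eta(t_M-s)_+^2)\lambda^S(s),w^S)$. Define the plan as follows. If $t_k\le\tau$, then $\hat u_k$ is a point of $U_k$ nearest to $\tilde u(t_k)$. If $t_k>\tau$ and $k\le N-2$, it is a point nearest to $((1-z_k)\lambda_k^*,w^S)$. Finally, $\hat u_{N-1}=u^\circ_{N-1}-(\gamma_{N-1},0)$. Then $\max_k|\hat u_k-\tilde u(t_k)|\to0$.

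For $t_j>\tau$ and $j\le N-2$, Proposition \ref{P2} gives (\ref{IC}). For $t_j\le\tau$, the concavity of $h$ in $u$ and (\ref{gain}) give
\[
G(t_j;\tilde u)\ge(1-\omega)G(t_j;\bar u)+\omega G(t_j;v_{t_M})\ge\kappa\omega\eta_0(\tau'-\tau)^5\; .
\]
The rules $\tilde u$ are equicontinuous as $N$ varies, and $h_{jk}(u_k^\circ)=O(\Delta_N)$. So $\epsilon$ times the sum in (\ref{IC}) equals $G(t_j;\tilde u)+o(1)$, uniformly in $j$ and in the spacings. Thus (\ref{IC}) holds for all $j\le N-2$ once $N$ exceeds a bound which depends on $\omega$ but not on the spacings.

Since $|\tilde u-\bar u|\le C\omega$, we can let $\omega=\omega_N$ tend to zero slowly enough to obtain plans which satisfy (\ref{IC}) and $\max_k|\hat u_k-\bar u(t_k)|\to0$.

\smallskip
{\sl Step 2: the strategy.} Call $x\in X_k$ {\sl loyal} if it can be reached by $\hat u_0,\dots,\hat u_{k-1}$. The initial state is loyal. Because the grids are revealing, $x_{k+1}$ is loyal if and only if $x_k$ is loyal and $u_k=\hat u_k$. Define
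\begin{equation}\label{strategy}
u_k(x)=\hat u_k\ \hbox{ if $x$ is loyal}\; ,\qquad u_k(x)=u_k^\circ\ \hbox{ otherwise}\; .
\end{equation}
These maps are Markov, and they generate the plan whatever the shocks.

\smallskip
{\sl Step 3: proof of (a).} Let $f=0$, and suppose that the agents after $j$ use (\ref{strategy}). At a state which is not loyal, the later actions are the defaults whatever agent $j$ does. By (\ref{identity}), $u_j^\circ$ is then optimal. At a loyal state, an action $u\ne\hat u_j$ gives
\[
V_j-V_j^*=\epsilon h_{jj}(u)+\epsilon\sum_{k>j}h_{jk}(u_k^\circ)\le\epsilon\sum_{k\ge j}h_{jk}(u_k^\circ)\le\epsilon\sum_{k\ge j}h_{jk}(\hat u_k)\; .
\]
The last expression is what $\hat u_j$ gives. The last inequality is strict for $j\le N-2$ by (\ref{IC}), and is an equality for $j=N-1$ because of the tie. Hence (\ref{strategy}) is an MPE. Every prescribed action is strictly better than every alternative, except for the tie between $\hat u_{N-1}$ and $u_{N-1}^\circ$.

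\smallskip
{\sl Step 4: proof of (b).} On $X_N$, put $\psi_N=1$ at loyal states, $\psi_N=-1$ at the other states whose last action was $\hat u_{N-1}$, and $\psi_N=0$ elsewhere. This is well defined because the grids are revealing. Since $X_N$ is finite, $\psi_N$ extends to a trigonometric polynomial whose period exceeds the diameter of $X_N$.

For $\delta_N>0$, the error $f=\delta_N\psi_N$ breaks the tie at every state in the direction prescribed by (\ref{strategy}). For small $\delta_N$ it preserves the finitely many strict inequalities of Step 3, and $|f|\le\Delta_N$. Each agent then has (\ref{strategy}) as her only best reply when her successors use it. By backward induction it is the only MPE.

\smallskip
{\sl Step 5: proof of (c).} Let $f=\Delta_N^2$ at loyal terminal states and $f=0$ elsewhere. At states which are not loyal, the default is the only best reply. At a loyal state of date $N-1$, choosing $\hat u_{N-1}$ costs at most $C\epsilon\Delta_N^2$ by (\ref{quad}), and it earns $\theta_1\Delta_N^2$. So it is strictly best for large $N$. At earlier loyal states the plan is strictly best by (\ref{IC}), since $f\ge0$ only adds to its payoff. Uniqueness follows as in Step 4.
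\hfill$\Box$

\begin{remark}
The chain above has exponentially many states, but this can be avoided if rounding is allowed. Fix the law of the shocks. After each step, round the state at random and without bias to one of the two neighboring even multiples of $\epsilon$ if the previous state was an even multiple and $\hat u_k$ was played. Otherwise round it in the same way to an odd multiple. The conditional mean is unchanged, so (\ref{identity}) still holds, and the variance changes by $O(\epsilon^2)$. The new chain is locally consistent and has $O(N^{3/2})$ states at each date. The proof of (c) applies with ``even'' in place of ``loyal''.
\end{remark}

\subsection{A Single Grid for All Dates}

If the same grid is used at every date, wealth cannot record the order of past consumption decisions. An agent may then take the action planned for a successor and leave her own to be played later. Under one further assumption, she does not wish to do so.

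\begin{theorem}\label{single}
Assume that $\lambda^S(0)>r(0)$, which holds for instance if $(a+T)\,r(0)<1$. Let the shocks have finite support, and let $\Delta_N\le N^{-3}$ satisfy $d(\Delta_N)/N\to\beta<1$. Then there are $\eta>0$ and schemes with accuracy $\Delta_N$ with the following properties. The bequest is exact, all dates share one grid which is uniform in $\ln\lambda$ and in $w$, and a sequence of MPE converges to the rule
\[
\lambda(t)=\Big(1-\eta\big((1-\beta)T-t\big)_+^2\Big)\lambda^S(t)\; ,\qquad w(t)=w^S\; .
\]
\end{theorem}

\noindent{\bf Proof:} Write $\Delta=\Delta_N$.

\smallskip
{\sl Step 1: the grid.} Use the points of $U$ with $w\in w^S+\Delta\mathbb Z$ and $\lambda$ of the form
\[
\lambda^{(l)}=\frac{\gamma\,e^{l\gamma}}{A_{N-1,N-1}(e^\gamma-1)}\; ,\quad l\in\mathbb Z\; ,\qquad\hbox{where }\ \frac\Delta{2\lambda_+}\le\gamma\le\frac\Delta{\lambda_+}\; .
\]
Adjacent propensities differ by an amount between $\frac{\lambda_-}{2\lambda_+}\Delta$ and $\Delta$. The last agent is indifferent between $\lambda^{(0)}$ and $\lambda^{(1)}$, and these are her best choices. We set $\lambda^\circ_{N-1}=\lambda^{(1)}$ and $\hat\lambda_{N-1}=\lambda^{(0)}$.

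Take two different multisets of indices $l$ of equal size. The corresponding sums of propensities differ by $\gamma Q(e^\gamma)/(A_{N-1,N-1}(e^\gamma-1))$, where $Q$ is a nonzero Laurent polynomial with $Q(1)=0$. This function of $\gamma>0$ is analytic, is not identically zero, and tends to zero as $\gamma\to0$. It therefore takes each value only countably often. The portfolio and shock terms in $x_k$ range over a countable set independent of $\gamma$. So, for all but countably many $\gamma$, the state $x_k$ determines the multiset $\{\lambda_0,\dots,\lambda_{k-1}\}$ for every $k$. Fix such a $\gamma$.

Since $r(0)\int_0^T\theta\ge1-\theta(T)$, the assumption $r(0)A(0,0)<1$ implies $a\,r(0)<1$. Consequently
\begin{align*}
A_{kk}-A_{k+1,k+1}&=\epsilon\theta_{N-1-k}-a(\theta_{N-1-k}-\theta_{N-k})\\
&\ge\epsilon\theta_{N-1-k}(1-a\,r(0))\; ,
\end{align*}
and $\lambda^*_{k+1}-\lambda_k^*\ge\kappa\epsilon$. A tie at a date $k\le N-2$ would require $e^{l\gamma}=A_{N-1,N-1}/A_{kk}\ne1$ for some $l$. After excluding countably many further values of $\gamma$, the defaults $(\lambda_k^\circ,w^S)$ at these dates are unique.

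\smallskip
{\sl Step 2: the plan.} Because $|\lambda_k^\circ-\lambda_k^*|\le\Delta=o(\epsilon)$, no two adjacent grid propensities are both defaults. Choose $\eta\le\eta_0$ with $(1-\eta T^2)\lambda^S(0)>r(0)$. For $k\le N-2$, let $\hat\lambda_k$ be a grid point within $2\Delta$ of $(1-z_k)\lambda_k^*$ which is not the default of any date. Put $\hat u_k=(\hat\lambda_k,w^S)$ for all $k$.

For large $N$ we have $\hat\lambda_0<\dots<\hat\lambda_{N-2}$, and $\hat\lambda_0-r(0)$ is bounded below by a positive number. Proposition \ref{P2} gives (\ref{IC}) for all $j\le N-2$. The definition of $p$ gives
\[
2^p\le2^{d(\Delta)}\le2^{p+1}+\log_2\frac1{\eta\epsilon^2}\; ,
\]
so $p/N\to\beta$. Thus $t_M\to(1-\beta)T$, and the plan converges to the stated rule.

\smallskip
{\sl Step 3: no agent gains from a reordering.} Agent $j$ values the propensity at date $k$ by $\phi_k(\lambda)=\theta_{k-j}\ln\lambda-A_{jk}\lambda$. For $\lambda\ge\hat\lambda_0$ and large $N$,
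\[
\phi_{k+1}'(\lambda)-\phi_k'(\lambda)\ge\theta_{k+1-j}\left[\epsilon-\frac{e^{\epsilon r(0)}-1}\lambda\right]>0\; .
\]
Exchanging two consecutive planned propensities which are in decreasing order therefore raises her payoff. Among all orderings of $\hat\lambda_j,\dots,\hat\lambda_{N-2}$, she prefers the increasing one.

\smallskip
{\sl Step 4: the equilibrium.} Let $\mathcal S=\{\hat\lambda_0,\dots,\hat\lambda_{N-2}\}$. We construct, by backward induction, an MPE which depends on the state only through the multiset of past propensities. The portfolio then has no effect on later actions, so every agent chooses $w^S$. The last agent plays $\hat\lambda_{N-1}$ if the multiset is $\mathcal S$, and $\lambda_{N-1}^\circ$ otherwise. Each earlier agent $j$ plays a best reply, and takes $\hat\lambda_j$ whenever it is one.

We claim that, from any state, the ensuing play either consists of defaults only, or completes the multiset to $\mathcal S$ and ends with $\hat\lambda_{N-1}$. This is true at date $N-1$. Suppose that it is true at date $j+1$. Since $\lambda_j^\circ\notin\mathcal S$, playing $\lambda_j^\circ$ is followed by defaults. Any other action followed by defaults is strictly worse, so it is not chosen. This proves the claim at date $j$.

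Finally, suppose that the multiset at date $j\le N-2$ is $\{\hat\lambda_0,\dots,\hat\lambda_{j-1}\}$. Assume inductively that playing $\hat\lambda_j$ leads the later agents to follow the plan. Any other action leads either to defaults, which is worse by (\ref{IC}), or to a reordering of the rest of the plan, which is worse by Step 3. So agent $j$ plays $\hat\lambda_j$, and the equilibrium path is the plan.
\hfill$\Box$

\subsection{Gaussian Shocks}

Gaussian shocks are those in the discretization of Mar\'{\i}n-Solano and Navas. They blur the trace that an action leaves in wealth, and far less accuracy is needed.

\begin{theorem}\label{gauss}
There is a constant $\nu$ such that every MPE of a scheme with standard normal shocks and accuracy $\Delta$ satisfies
\[
|V_0-V^S|+E\left[\epsilon\sum_k|u_k(x_k)-u^S(t_k)|\right]\le\frac CN+N^\nu\sqrt\Delta\; .
\]
\end{theorem}

\noindent{\bf Proof:} Along the equilibrium, define
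\[
S_j=\max_{i\ge j}\,\sup_x\,E_{i,x}\left[\epsilon\sum_{k\ge i}|u_k-u_k^*|\right] ,\qquad S_j=0\ \hbox{ for }j\ge N\; .
\]
Let $e_j(x)$ be the expectation in (\ref{identity}), with $e_N=f$. Let $P^u$ be the transition operator of (\ref{chain}), and $P_j=P^{u_j^*}$. The equilibrium condition reads
\begin{equation}\label{DP}
e_j(x)=\max_{u\in U_j}\left\{\epsilon h_{jj}(u)+P^u(e_{j+1}-\epsilon K_{j+1})(x)\right\} ,
\end{equation}
where
\[
K_{j+1}(x)=E_{j+1,x}\left[\sum_{k>j}(h_{j+1,k}-h_{jk})(u_k)+\frac{\theta_{N-j-1}-\theta_{N-j}}\epsilon\,f(x_N)\right] .
\]
By (\ref{lip}), $|K_k|\le C(S_k+\Delta)$.

Put $\varphi_N=0$ and $\varphi_j=P_j(\varphi_{j+1}-\epsilon K_{j+1})$, so that
\[
\varphi_{j+1}-\epsilon K_{j+1}=-\epsilon\sum_{n=1}^{N-j}P_{j+1}\cdots P_{j+n-1}K_{j+n}\; .
\]
The total variation distance between normal laws $\mathcal N(m,v)$ and $\mathcal N(m',v')$, with $v>0$, is at most $C(|m-m'|/\sqrt v+|v-v'|/v)$. This follows from Pinsker's inequality if $|v-v'|\le v/2$, and is trivial otherwise. The kernel of $P_j\cdots P_{j+n-1}$ is normal, with variance $n\epsilon\sigma^2(w^S)^2>0$. Replacing its first factor by $P^u$ changes the mean and the variance by at most $C\epsilon|u-u_j^*|$. As $n\epsilon\le T$, the distance between the two kernels is at most $C|u-u_j^*|/n$. Summing over $n$ gives
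\[
|(P^u-P_j)(\varphi_{j+1}-\epsilon K_{j+1})|\le\epsilon L_j|u-u_j^*|\; ,\qquad L_j=C(S_{j+1}+\Delta)\ln N\; .
\]

By (\ref{DP}), the difference $\chi_j=e_j-\varphi_j$ satisfies $\chi_N=f$ and
\[
\chi_j(x)=\max_{u\in U_j}\left\{\epsilon h_{jj}(u)+\epsilon R_j(x,u)+P^u\chi_{j+1}(x)\right\} ,\qquad|R_j|\le L_j|u-u_j^*|\; .
\]
Using menu points within $\Delta$ of the $u_k^*$, we get
\[
\chi_j\ge-\Delta-\epsilon\sum_{k\ge j}(C\Delta^2+L_k\Delta)\; .
\]
Using the equilibrium actions, which attain the maximum, together with (\ref{quad}), we get
\[
\chi_j(x)\le\Delta+E_{j,x}\left[\epsilon\sum_{k\ge j}\left(-\frac\kappa2|u_k-u_k^*|^2+\frac{L_k^2}{2\kappa}\right)\right] .
\]
The two bounds imply, with $\Lambda=C\ln N$,
\[
E_{j,x}\left[\epsilon\sum_{k\ge j}|u_k-u_k^*|^2\right]\le\Lambda^2\left(\Delta+\epsilon\sum_{k>j}S_k^2\right) .
\]
The right side is nonincreasing in $j$. Let $n=\lfloor1/(4\Lambda\epsilon)\rfloor$. The Cauchy--Schwarz inequality on the first $n$ periods yields
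\[
S_j\le\Lambda\sqrt{n\epsilon}\left(\Delta+\epsilon\sum_{k>j}S_k^2\right)^{1/2}+S_{j+n}\; .
\]
Set $H=\max_{j\le N}4^{-(N-j)/n}S_j$. Since $\sum_{i\ge1}16^{-i/n}\le n$,
\[
H\le\Lambda\sqrt{n\epsilon\Delta}+\left(\Lambda n\epsilon+\tfrac14\right)H\le\tfrac12\sqrt{\Lambda\Delta}+\tfrac12H\; .
\]
Hence $S_0\le4^{N/n}\sqrt{\Lambda\Delta}$. For large $N$ we have $N/n\le8\Lambda T$, so $S_0\le N^C\sqrt\Delta$. The result follows from (\ref{identity}) and (\ref{lip}).
\hfill$\Box$

\subsection{Comparison between the different schemes}

Theorems \ref{upper} and \ref{lower} together identify the part of the horizon on which a given accuracy is reliable.

\begin{corollary}\label{threshold}
Fix a finitely supported law for the shocks. Let $\Delta_N\to0$ with $d(\Delta_N)/N\to\beta\in[0,1]$, and let $0\le t<T$.
\begin{enumerate}
\item[(i)] If $t>(1-\beta)T$, the action at date $\lfloor t/\epsilon\rfloor$ tends to $u^S(t)$, uniformly over all schemes with accuracy $\Delta_N$, all their MPE and all states.
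\item[(ii)] If $t<(1-\beta)T$, then for every $u\in U$ there are finite schemes with accuracy $\Delta_N$, each with a unique MPE, along which the action played at date $\lfloor t/\epsilon\rfloor$ tends to $u$. Their values $V_0$ tend to a limit larger than $V^S$.
\end{enumerate}
\end{corollary}

\noindent{\bf Proof:} Let $k=\lfloor t/\epsilon\rfloor$. In case (i), $d(\Delta_N)-(N-k)$ grows linearly in $N$. Hence
\[
N\Delta_N^{2^{-(N-k)}}=N\,2^{-2^{d(\Delta_N)-(N-k)}}\longrightarrow0\; ,
\]
and Theorem \ref{upper} applies.

In case (ii), replace $\Delta_N$ by $\min\{\Delta_N,N^{-3}\}$, which leaves $\beta$ unchanged. Take $\tau\in(t,(1-\beta)T)$. Modify $v_\tau$ on the points within a distance $\rho$ of $t$, so as to obtain a rule $\bar u$ with $\bar u(t)=u$. This leaves $G(s;\cdot)$ unchanged for $s\ge t+\rho$, and changes it by at most $C\rho$ for other $s$. By (\ref{gain}), for small $\rho$ we have $G(\cdot\,;\bar u)\ge0$ and $G(0;\bar u)>0$. Now apply Theorem \ref{lower}(b).
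\hfill$\Box$

\bigskip

The error need not be confined to a short interval. Every rule (\ref{better}) with $\tau<(1-\beta)T$ satisfies the hypotheses of Theorem \ref{lower}. Consumption and portfolio can therefore both be wrong throughout $[0,\tau)$.

Table 1 collects the numbers of binary digits that guarantee $V_0\to V^S$ for all schemes and all their equilibria.

\begin{table}[ht]
\begin{center}
\begin{tabular}{l|l|l}
\hline
{\bf Discount rate}&{\bf Shocks}&{\bf Digits} $\log_2(1/\Delta_N)$\\ \hline
Constant&Any&Any sequence tending to $\infty$ suffices\\ \hline
As in (\ref{DI})&Gaussian&$C\log N$ suffices\\ \hline
As in (\ref{DI})&Finite support&$2^{N+1}\log_2N$ suffices;\\
&&$2^{\beta N}$ does not, for any $\beta<1$\\ \hline
\end{tabular}
\end{center}
\caption{Accuracy that guarantees convergence.}
\end{table}

The law in Theorem \ref{lower} may depend on $N$. The last row thus also covers Gauss--Hermite quadrature with any number of nodes. Matching more moments of the normal law does not lower the threshold.

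\section{Concluding remarks}

Local consistency does not guarantee convergence when the discount rate is decreasing, even if every approximating game has a unique equilibrium. In this form, the extension asked for by Mar\'{\i}n-Solano and Navas is impossible, and their logarithmic example already shows it. The independence of the portfolio from discounting can be lost in the limit as well. With finitely supported shocks, the number of digits needed to rule out a wrong limit is $2^{(1+o(1))N}$.

These are worst-case statements. The unique equilibria of Theorem \ref{lower} use date-dependent grids and a bequest error chosen for each $N$. With the exact bequest, always playing the default is also an MPE, and it converges to $u^S$. The equilibria with wrong limits depend on wealth in a very irregular way, so they do not conflict with results that construct a convergent sequence of equilibria.

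Two questions remain. We do not know whether, for Gaussian shocks, every accuracy tending to zero is sufficient. We have also not treated the usual nearest-neighbor finite difference chains. The proof of Theorem \ref{gauss} suggests that a general convergence theorem should add to local consistency a bound, in total variation, on the influence of one action on later states.

\end{document}
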